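# The Recursive Fréchet Mean Estimator Does Not Stick

Claude

*Autonomous unpublished manuscript*

**Abstract**

On spaces that branch, such as the space of phylogenetic trees, the Fréchet mean can be sticky: it stays at a singular point for a whole neighborhood of distributions. We ask whether the Recursive Fréchet Mean Estimator (RFME), which takes geodesic midpoints along a balanced binary tree, inherits this behavior. On every separable Hadamard space with extendable geodesics, we show that the limit of RFME maps each open 1-Wasserstein ball onto the ball of the same radius, and that it is constant on no 2-Wasserstein ball. On spiders and open books, we find that RFME follows a plurality rule where the Fréchet mean follows a majority rule. For bounded data, any strict stochastic advantage of one leg over each of the others moves the limit into that leg. A relative advantage of ε moves it by at least a power of ε. The rule extends to unbounded data under a moment condition, and a finite mean is not enough. As an application, RFME recovers every resolved three-species tree under the multispecies coalescent, including those for which the Fréchet mean is the star tree.

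## 1 INTRODUCTION

A mean is useful because it responds to the distribution it summarizes. In Euclidean space, a small change in the distribution can move the expectation in any direction. The Fréchet mean can lose this property on spaces with singularities. On three half-lines glued at a point, it lies at the junction unless one half-line outweighs the other two together.

This phenomenon is called stickiness. It has been established for open books [Hotz et al., 2013], planar cones [Huckemann et al., 2015], and the tree space of Billera et al. [2001] (see Barden et al. [2013]). Lammers et al. [2023] compared its Wasserstein, perturbation and sample versions on general spaces, and Jaffe [2026] obtained sharp asymptotics for the time at which the sample mean becomes stuck. In phylogenetics, stickiness produces unresolved mean trees from data that favor one resolution. The incremental estimator of Sturm [2003] converges to the Fréchet mean, so its limit has the same defect.

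Other means have been built from geodesics alone. They include the centroid of Billera et al. [2001] and the contracting barycenters of Es-Sahib and Heinich [1999] and Navas [2013], all of which involve nested limits even for a finite sample. Wang and Soto [2026] proposed the Recursive Fréchet Mean Estimator (RFME), which needs only $n-1$ geodesic evaluations, as a parallel approximation to the Fréchet mean on manifolds. Brunel and Serres [2025] had observed that a layer of midpoints generally changes the population Fréchet mean, and regarded this as an obstacle to parallel computation.

In this paper, we show that this change, accumulated over the layers, removes stickiness. The limit of RFME, which we call the *recursive mean*, is equivariant under isometries, is 1-Lipschitz in the Wasserstein distance, and equals the expectation in Euclidean space. We prove that it is also an open map (Theorem 3.4). On spiders, we prove that it selects a leg that leads each rival separately (Theorems 4.3 and 4.4). We know of no earlier contracting barycenter shown to have these properties. We do not use the consistency statement of Wang and Soto [2026], which concerns manifolds.

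Section 2 collects the background. Section 3 treats general Hadamard spaces, and Section 4 treats spiders. Section 5 applies the results to gene trees and to vote counting, and Section 6 describes what remains open.

## 2 BACKGROUND

### 2.1 HADAMARD SPACES

We refer to Bridson and Haefliger [1999] and Sturm [2003] for the facts below. Let $(\mathcal M,d)$ be a separable Hadamard space, and let $\alpha_t(x,y)$, $t\in[0,1]$, be the geodesic from $x$ to $y$. Then

$$d^2(\alpha_{1/2}(x,y),z)\le \tfrac12d^2(x,z)+\tfrac12d^2(y,z)-\tfrac14d^2(x,y),\tag{1}$$

$$d(\alpha_t(x,y),\alpha_t(x',y'))\le(1-t)d(x,x')+t\,d(y,y').\tag{2}$$

The *Busemann function* of a unit speed ray $\gamma$ is the decreasing limit
$$\varphi_\gamma(x)=\lim_{t\to\infty}\{d(x,\gamma(t))-t\}.$$
It is convex and 1-Lipschitz, and $\varphi_\gamma(\gamma(t))=-t$.

We write $\mathcal P_p$ for the distributions with finite $p$th moment. This set is complete in the Wasserstein distance $W_p$. A prime on a random variable denotes an independent copy.

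### 2.2 FRÉCHET MEAN AND STICKINESS

The Fréchet mean of $X\sim P$ minimizes $z\mapsto\mathbb E[d^2(z,X)-d^2(z_0,X)]$, where $z_0$ is any base point. Following Lammers et al. [2023], a mean is *$W_p$-sticky* at $P$ on a closed set $S$ if it maps a $W_p$-neighborhood of $P$ into $S$. Its estimator is *sample sticky* on $S$ if, almost surely, it lies in $S$ for all large sample sizes.

The basic example is the *$k$-spider*, which consists of $k\ge3$ half-lines, called legs, glued at a vertex $o$. Write $|x|=d(x,o)$. An *open* leg is a leg without $o$. The folding map $F_i$ equals $|x|$ on leg $i$ and $-|x|$ elsewhere. It is concave and 1-Lipschitz, since $-F_i$ is the Busemann function of leg $i$. Define

$$T_i(s)=\mathbb P(X\in\text{leg }i,\ |X|>s),\qquad a_i=\int_0^\infty T_i(s)\,ds.$$

The Fréchet mean lies in the open leg $i$ exactly when $\mathbb EF_i(X)>0$ [Hotz et al., 2013], that is, when

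$$a_i>\sum_{j\ne i}a_j.\tag{3}$$

If the opposite strict inequality holds for every $i$, it is $W_1$-sticky and sample sticky on $\{o\}$.

### 2.3 INCREMENTAL AND RECURSIVE ESTIMATORS

Give each observation weight one. Merging points $x,y$ of weights $w,w'$ produces the point $\alpha_{w'/(w+w')}(x,y)$ with weight $w+w'$. The incremental estimator (iFME) merges in one observation at a time [Sturm, 2003, Salehian et al., 2015].

The RFME $\hat\mu_n$ is defined as follows [Wang and Soto, 2026]. If $2^{K-1}<n\le2^K$, merge the first $n-2^{K-1}$ pairs. This leaves a row of $2^{K-1}$ points, which are merged along a perfect binary tree.

Induction on (2) gives a *replacement rule*. If the values at the roots of disjoint subtrees of weights $w_v$ are moved by distances $d_v$, then the output moves by at most $\sum_vw_vd_v/n$.

## 3 THE RECURSIVE MEAN

Throughout, the observations are i.i.d. with distribution $P$. Let $Y_\ell=\hat\mu_{2^\ell}$, so that $Y_{\ell+1}$ is distributed as $\alpha_{1/2}(Y_\ell,Y_\ell')$. We first record that RFME has a limit, using standard contraction arguments of the kind found in Sturm [2003].

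**Proposition 3.1** (Limit). *For $P\in\mathcal P_1$ there is a point $\beta(P)$ such that $e_\ell:=\mathbb E\,d(Y_\ell,\beta(P))\to0$. It has the following properties.*

*(a) The map $\beta$ is 1-Lipschitz for $W_1$ and equivariant under isometries, and $\beta(\operatorname{law}Y_\ell)=\beta(P)$. Every convex Lipschitz function $\varphi$ satisfies $\varphi(\beta(P))\le\mathbb E\varphi(Y_\ell)$.*

*(b) Let $P\in\mathcal P_2$ and $v_\ell=\frac12\mathbb E\,d^2(Y_\ell,Y'_\ell)$. Then $2^\ell v_\ell$ is nonincreasing, and*
$$\tfrac12\sum_{i\ge\ell}v_i\le\mathbb E\,d^2(Y_\ell,\beta(P))\le2v_\ell.$$
*In particular, $e_\ell\le\sigma2^{-\ell/2}$, where $\sigma^2=2v_0$.*

*(c) We have $\mathbb E\,d(\hat\mu_n,\beta(P))\le\frac4n\sum_{2^\ell\le n}2^\ell e_\ell\to0$. For $P\in\mathcal P_2$, this bound is at most $14\sigma/\sqrt n$.*

*Proof.* First let $P\in\mathcal P_2$. By (1), for every $z$,

$$\mathbb E\,d^2(Y_{\ell+1},z)\le\mathbb E\,d^2(Y_\ell,z)-v_\ell/2.\tag{4}$$

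Using this in each of the two arguments of $d^2$ gives $v_{\ell+1}\le v_\ell/2$. Also, $W_2^2(\operatorname{law}Y_\ell,\operatorname{law}Y_{\ell+1})\le v_\ell/2$. The laws therefore converge in $W_2$, and the limit is a point mass $\delta_{\beta(P)}$ because $v_\ell\to0$.

Summing (4) with $z=\beta(P)$ gives the lower bound in (b). Summing it with $z=Y'_\ell$ gives, for $h\ge\ell$,

$$\mathbb E\,d^2(Y_h,Y'_\ell)\le2v_\ell-\tfrac12\sum_{i=\ell}^{h-1}v_i.\tag{5}$$

The upper bound in (b) follows as $h\to\infty$.

By (2), the map $P\mapsto\operatorname{law}Y_\ell$ is 1-Lipschitz for $W_1$. Since $\mathcal P_2$ is dense in $\mathcal P_1$, the map $\beta$ and the convergence extend to $\mathcal P_1$. For convex $\varphi$, the sequence $\mathbb E\varphi(Y_\ell)$ is nonincreasing. This proves (a).

For (c), call a node mixed if it has descendants of both weights, one and two, in the initial row. Each layer has at most one mixed node, and hence at most two maximal unmixed nodes. An unmixed node $h$ layers above the row has weight $2^\ell$ and the law of $Y_\ell$, for some $\ell\in\{h,h+1\}$. Thus at most four maximal unmixed nodes have any given weight. Replace all of them by $\beta(P)$ and apply the replacement rule. □

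### 3.1 THEORETICAL GUARANTEES

The key observation is that rare contamination sees $P$ only through $\beta(P)$. The clean observations have collapsed to that point long before two contaminated ones meet. Set
$$\tau_\ell=\sum_{i<\ell}2^ie_i,$$
so that $\tau_\ell\le3\sigma2^{\ell/2}$ when $P\in\mathcal P_2$.

**Lemma 3.2** (Contamination). *Let $P,\Lambda\in\mathcal P_1$, $b=\beta(P)$ and $\eta\in[0,1]$. Put $Q=(1-\eta)P+\eta\Lambda$ and $Q_0=(1-\eta)\delta_b+\eta\Lambda$. For every $\ell$,*

$$d(\beta(Q),\beta(Q_0))\le e_\ell+\eta\tau_\ell.\tag{6}$$

*If $\varphi$ is convex and 1-Lipschitz with $\varphi(b)=0$, then*

$$\varphi(\beta(Q))\le\eta\int\varphi\,d\Lambda+\mathbb E\varphi(Y_\ell)+\eta\tau_\ell.\tag{7}$$

*Here $e_\ell$, $\tau_\ell$ and $Y_\ell$ refer to $P$.*

*Proof.* Mark each of $2^\ell$ leaves independently with probability $\eta$, and let $J$ be the number of marks. Draw the marked leaves from $\Lambda$ and the others from $P$. Let $U$ be the output, and let $U_0$ be the output when every unmarked leaf is replaced by $b$.

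Given $J=0$, the point $U$ has the law of $Y_\ell$, and $U_0=b$. If $J\ge1$, every maximal unmarked subtree is the sibling of a node on the path from a marked leaf to the root. There are thus at most $J$ such subtrees of each height $i<\ell$. Conditioning on the marks and using the replacement rule,

$$\mathbb E[d(U,U_0);J\ge1]\le2^{-\ell}\tau_\ell\,\mathbb EJ=\eta\tau_\ell.$$

Proposition 3.1(a) now gives (6). It also gives

$$\varphi(\beta(Q))\le\mathbb E\varphi(U)\le\mathbb P(J=0)\,\mathbb E\varphi(Y_\ell)+\mathbb E\varphi(U_0)+\eta\tau_\ell.$$

We have $\mathbb E\varphi(Y_\ell)\ge\varphi(b)=0$, and $\mathbb E\varphi(U_0)\le\eta\int\varphi\,d\Lambda$ by convexity. This proves (7). □

**Assumption 3.3.** The space $\mathcal M$ has more than one point, and every geodesic segment extends to a geodesic ray.

The assumption holds for Hadamard manifolds, spiders, open books, and the tree space of internal edge lengths.

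**Theorem 3.4** (Non-stickiness). *Suppose Assumption 3.3 holds, and let $P\in\mathcal P_1$ and $r>0$.*

*(i) The map $\beta$ sends $\{Q:W_1(P,Q)<r\}$ onto $\{z:d(\beta(P),z)<r\}$. Hence it is not $W_1$-sticky on any set with empty interior.*

*(ii) If $P\in\mathcal P_2$, there is $Q$ with $W_2(P,Q)<r$ and $\beta(Q)\ne\beta(P)$.*

*(iii) Unless $P$ is a point mass, RFME is not sample sticky on any point.*

*Proof.* Write $b=\beta(P)$.

(i) One inclusion is the Lipschitz property. For the other, let $0<\rho=d(b,z)<r$ and let $\gamma$ be a ray from $b$ through $z$. Apply Lemma 3.2 with $\Lambda=\delta_{\gamma(\rho/\eta)}$. Midpoints on $\gamma$ are arithmetic means, so $\beta(Q_0)=z$. Letting $\eta\to0$ and then $\ell\to\infty$ in (6) shows that $\beta(Q)\to z$. Meanwhile, $W_1(P,Q)\le\rho+\eta e_0$.

For each $\varepsilon>0$ we thus obtain $Q$ with $W_1(P,Q)\le\rho+\varepsilon$ and $d(\beta(Q),z)\le\varepsilon$. Repeat the construction from $Q$ with $\varepsilon/2$, then with $\varepsilon/4$, and so on. The resulting sequence has total $W_1$-length at most $\rho+4\varepsilon$, and its limit has recursive mean $z$. Choose $4\varepsilon<r-\rho$.

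(ii) Let $g_h=\inf_\gamma\mathbb E\varphi_\gamma(Y_h)$, where the infimum is over rays from $b$. Then $0\le g_h\le e_h$. We claim that

$$\inf_h2^{h/2}g_h=0.\tag{8}$$

This is immediate unless $e_\ell\ge c2^{-\ell/2}$ for some $c>0$ and all $\ell$, which we now assume. If $\gamma$ passes through $y$ and $t=d(b,y)>0$, then
$$\varphi_\gamma(x)\le d(x,y)-t\le\frac{d^2(x,y)-t^2}{2t}.$$
Therefore
$$2d(b,y)\,g_h\le\mathbb E\,d^2(Y_h,y)-d^2(b,y),$$
and this also holds for $y=b$. Integrate over $y=Y'_\ell$. By (5) and Proposition 3.1(b),

$$2e_\ell\,g_{\ell+j}\le2v_\ell-\sum_{i=\ell}^{\ell+j-1}v_i.$$

Let $v=\lim2^\ell v_\ell$. The right side, multiplied by $2^\ell$, tends to $2^{1-j}v$ as $\ell\to\infty$. Hence $\limsup_h2^{h/2}g_h\le2^{-j/2}v/c$ for every $j$, which proves (8).

Fix $\kappa\in(0,1)$. By (8), there are $h$ and $\gamma$ with $\mathbb E\varphi_\gamma(Y_h)<\kappa2^{-h/2}$. Take
$$\eta=\kappa2^{-h},\qquad t=\tau_h+2^{h/2},\qquad\Lambda=\delta_{\gamma(t)}.$$
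Then (7) gives $\varphi_\gamma(\beta(Q))<0$, so $\beta(Q)\ne b$. Finally,
$$W_2^2(P,Q)\le\eta(\sigma+t)^2\le\kappa(4\sigma+1)^2,$$
which is less than $r^2$ for small $\kappa$.

(iii) By Proposition 3.1(c), the point would have to be $b$. Let $p_\ell=\mathbb P(Y_\ell\ne b)$. Some ball that omits $b$ has positive mass, and balls are convex, so $p_\ell>0$. Since $p_{\ell+1}\ge2p_\ell(1-p_\ell)$, the sequence cannot tend to zero. □

## 4 PLURALITY ON SPIDERS

The perturbations in Theorem 3.4 put a little mass far away. On the $k$-spider we can also treat bounded perturbations, and identify the leg that RFME selects. Since midpoints in a product are taken coordinatewise, the results apply equally to open books, which are products of a spider and a Euclidean space.

It is convenient to work with sums. Let $x\oplus y$ be the midpoint of $x$ and $y$, dilated by two about $o$. Radii on the same leg add. Radii on different legs subtract, and the larger one keeps its leg. Put
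$$S_\ell=2^\ell Y_\ell,\qquad Z_\ell=F_1(S_\ell),$$
so that $S_{\ell+1}=S_\ell\oplus S'_\ell$. The description of $\oplus$ gives

$$Z_{\ell+1}\ge Z_\ell+Z'_\ell,\qquad(Z_{\ell+1})_+=(Z_\ell+Z'_\ell)_+,\tag{9}$$

and Proposition 3.1(a) gives

$$F_1(\beta(P))\ge2^{-\ell}\,\mathbb EZ_\ell.\tag{10}$$

It therefore suffices to find one layer with $\mathbb EZ_\ell>0$. We will show that the expected radius on a trailing leg stays bounded, while on the leading leg it grows geometrically.

### 4.1 COMPARING TWO LEGS

Let $P_j$ be the measure on $(0,\infty)$ with tail function $T_j$. For $\theta\ge0$ and $j\ge2$, consider the condition

$$T_1(s)\ge\int_{(s,\infty)}e^{\theta r}P_j(dr)\quad\text{for all }s\ge0.\tag{11}$$

The next proof uses the exponential symmetry of log-likelihood ratios, whose stability under convolution is familiar from coding theory [Richardson and Urbanke, 2008].

**Lemma 4.1** (Invariance). *If the law of $X$ satisfies (11), then so does the law of $X\oplus X'$.*

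*Proof.* Identify the union $L$ of legs $1$ and $j$ with $\mathbb R$, taking leg 1 positive. Pairs with both points outside $L$ contribute to neither side of (11). We check the inequality separately for the other two kinds of pairs.

Suppose one point is in $L$ and the other has radius $y$ on a third leg. The output lies in leg $i\in\{1,j\}$ with radius greater than $s$ exactly when the first point lies in leg $i$ with radius $r>s+y$. Its radius is then $r-y$. The required inequality is
$$T_1(s+y)\ge\int_{(s+y,\infty)}e^{\theta(r-y)}P_j(dr),$$
which follows from (11).

Pairs with both points in $L$ contribute $\nu*\nu$, where $\nu$ is the restriction of $P$ to $L$. Define $\tilde\nu$ to equal $\nu$ on $(-\infty,0)$ and $e^{\theta r}P_j(dr)$ on $(0,\infty)$, with an atom at zero that makes the total masses equal. By (11), this atom is nonnegative and $\nu$ stochastically dominates $\tilde\nu$. Hence $\nu*\nu$ dominates $\tilde\nu*\tilde\nu$.

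For $f\ge0$ we have
$$\int f\,d\tilde\nu=\int f(-x)e^{-\theta x}\tilde\nu(dx),$$
and this identity passes to $\tilde\nu*\tilde\nu$. Consequently,

$$\begin{aligned}(\nu*\nu)(s,\infty)&\ge(\tilde\nu*\tilde\nu)(s,\infty)\\&=\int_{x<-s}e^{-\theta x}(\tilde\nu*\tilde\nu)(dx)\ \ge\int_{x<-s}e^{-\theta x}(\nu*\nu)(dx).\end{aligned}$$

The last step holds because $e^{-\theta x}\mathbf 1_{\{x<-s\}}$ is nonincreasing. □

Call leg 1 *dominant* if $T_1\ge T_j$ for every $j$. The case $\theta=0$ shows that dominance passes to every layer. Then $\mathbb EF_j(Y_\ell)\le0$ for all $j\ge2$ and all $\ell$, so $\beta(P)$ lies in leg 1, possibly at $o$.

### 4.2 GROWTH OF A DOMINANT LEG

Suppose that leg 1 is dominant and $a_1>0$. Write $A_\ell=\mathbb E(Z_\ell)_+$ and $q_\ell=\mathbb P(Z_\ell>0)$. Dominance gives
$$\mathbb E(Z_\ell)_-\le kA_\ell,\qquad\mathbb P(Z_\ell=0)\ge1-kq_\ell.$$
Since $q_{\ell+1}\ge q_\ell^2+2q_\ell\mathbb P(Z_\ell=0)$, we have $q_{\ell+1}\ge\min\{q_\ell,1/(4k^2)\}$. Thus

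$$q:=\inf_\ell q_\ell>0.\tag{12}$$

Next, for $x\ge0$ and real $z,z'$, a check of signs shows that
$$(z+z'-x)_+\ge(z-z'_--x)_++(z'-z_--x)_+.$$
By (9) and Jensen's inequality, whenever $\mathbb E(Z_\ell)_-\le B$,

$$\mathbb E(Z_{\ell+1}-x)_+\ge2\,\mathbb E(Z_\ell-x-B)_+.\tag{13}$$

The recursion (9) resembles that of Derrida and Retaux [2014], and we likewise study it through exponential moments.

**Lemma 4.2** (Growth). *There is an integer $m=m(k)\ge2$ such that every $P\in\mathcal P_1$ with leg 1 dominant satisfies $\max_{\ell\le m}A_\ell\ge2A_0$.*

*Proof. Step 1: if $A_0>0$, then $(A_\ell)$ is unbounded.* Suppose that $A_\ell\le A$ for all $\ell$. Iterating (13) with $B=kA$ gives
$$\mathbb E(Z_\ell-hB)_+\le2^{-h}A\quad\text{for all }\ell,h.$$
Hence $G_\ell(\lambda)=\mathbb Ee^{\lambda Z_\ell}$ is bounded in $\ell$ for small $\lambda>0$.

By (9), $G_{\ell+1}\ge G_\ell^2$, so $\sup_\ell G_\ell(\lambda)$ is either at most one or infinite. The set of $\lambda\ge0$ where it is at most one is closed by Fatou's lemma, and bounded because $q_0>0$. Let $\lambda>0$ be its largest element. Write

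$$G_\ell=G_\ell(\lambda),\qquad H_\ell(s)=\mathbb E[e^{\lambda Z_\ell};Z_\ell>s],\qquad f_\ell=H_\ell(0)\in[q,1].$$

A positive sum has a positive summand, so (9) gives

$$f_{\ell+1}\le f_\ell(2G_\ell-f_\ell).\tag{14}$$

Choose $t>0$ with $A/t+2e^{-\lambda t}\le q/2$. For $s\ge0$, the sum exceeds $s$ if one summand exceeds $s+t$ and the other is at least $-t$. By inclusion and exclusion,

$$H_{\ell+1}(s)\ge H_\ell(s+t)\{2G_\ell-2e^{-\lambda t}-H_\ell(s+t)\}.$$

Moreover,
$$f_\ell-H_\ell(s+t)\ge\mathbb P(0<Z_\ell\le t)\ge q-A/t.$$
The expression in braces is therefore at least $2G_\ell-f_\ell+q/2$, which is at least $(1+q/4)(2G_\ell-f_\ell)$. Dividing by (14) yields

$$\frac{H_{\ell+1}(s)}{f_{\ell+1}}\ge\Big(1+\frac q4\Big)\frac{H_\ell(s+t)}{f_\ell}.$$

These ratios are at most one, so iteration gives $H_\ell(ht)\le(1+q/4)^{-h}$ for all $\ell$ and $h$. If $\delta>0$ and $e^{\delta t}<1+q/4$, then

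$$\sup_\ell G_\ell(\lambda+\delta)\le1+\sum_{h\ge0}e^{\delta(h+1)t}(1+q/4)^{-h}<\infty.$$

This contradicts the maximality of $\lambda$.

*Step 2: uniformity.* Suppose that no $m$ works. After dilation, for every $m\ge2$ there is a law with leg 1 dominant, $A_0=1$, and $A_\ell\le2$ for $\ell\le m$. Two applications of (13) with $B=2k$ give $\mathbb E(Z_0-4k)_+\le1/2$. Hence

$$\mathbb E\min\{(Z_0)_+,4k\}\ge1/2.\tag{15}$$

These laws satisfy $\mathbb E|X|\le k$, so a subsequence converges weakly. The limit satisfies (15). Its leg 1 is dominant, since the tail functions converge at their positive continuity points and are right-continuous. As $\oplus$ is continuous, each $S_\ell$ converges in law. By Fatou's lemma, the limit has a finite mean and satisfies $A_\ell\le2$ for every $\ell$. This contradicts Step 1. □

### 4.3 THE PLURALITY RULE

In contrast with (3), the next two results compare leg 1 with each rival separately.

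**Theorem 4.3** (Plurality). *Let $m$ be as in Lemma 4.2. Suppose that $a_1>0$ and that $T_1\ge(1+\varepsilon)T_j$ for all $j\ge2$, where $0<\varepsilon\le1$.*

*(i) If $|X|\le R$, then $\beta(P)$ lies in leg 1 and*
$$|\beta(P)|\ge\Delta:=\frac{a_1}4\Big(\frac{\varepsilon a_1}{4kR}\Big)^{m-1}.$$
*For $n\ge(56R/\Delta)^2$, the estimator $\hat\mu_n$ lies in the open leg 1 with probability at least $1-\exp\{-n\Delta^2/(8R^2)\}$.*

*(ii) If $\mathbb E|X|^m<\infty$, then $\beta(P)$ lies in the open leg 1, and so does $\hat\mu_n$ with probability tending to one.*

*Proof.* (i) Condition (11) holds for all $j\ge2$ with
$$\theta=\frac{\log(1+\varepsilon)}R\ge\frac{\varepsilon}{2R}.$$
By Lemma 4.1, it holds at every layer. Taking $s=0$ and using $r\le e^{\theta r}/(e\theta)$, we obtain

$$\mathbb E(Z_\ell)_-\le\frac{k-1}{e\theta}\le B:=\frac{kR}{\varepsilon}\quad\text{for all }\ell.$$

Let $h=\lceil\log_2(2B/a_1)\rceil$. Applying Lemma 4.2 $h$ times produces $\ell\le mh$ with $A_\ell\ge2B$, and hence $\mathbb EZ_\ell\ge B$. By (10),

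$$F_1(\beta(P))\ge2^{-mh}B\ge B\Big(\frac{a_1}{4B}\Big)^m=\Delta.$$

For the stated $n$, Proposition 3.1(c) gives $\mathbb E\,d(\hat\mu_n,\beta(P))\le28R/\sqrt n\le\Delta/2$. Changing one observation changes this distance by at most $2R/n$. The bounded differences inequality gives the probability bound.

(ii) Replace the radius of $X$ by $\min\{|X|,R\}$, keeping its leg. This replaces $T_i$ by $T_i\mathbf 1_{[0,R)}$, so the hypothesis is preserved. By (i), the truncated law has $F_1(\beta)\ge cR^{1-m}$ for some $c>0$ and all large $R$. Its $W_1$-distance from $P$ is at most $\mathbb E(|X|-R)_+=o(R^{1-m})$. Thus $F_1(\beta(P))>0$, and Proposition 3.1(c) finishes the proof. □

For bounded data, no uniform margin is needed.

**Theorem 4.4** (Only ties stay at the vertex). *Let $P$ have bounded support, with leg 1 dominant. If $T_1\equiv T_j$ for some $j\ge2$, then $\beta(P)=o$. Otherwise, $\beta(P)$ lies in the open leg 1.*

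*Proof.* See Appendix A.1. □

For example, let $P\ne\delta_o$ be bounded and invariant under permutations of the legs, and let $y\neq o$. The Fréchet mean of $(1-t)P+t\delta_y$ equals $o$ for all small $t$. Its recursive mean lies in the open leg of $y$ for every $t\in(0,1]$.

The moment condition in Theorem 4.3(ii) cannot be weakened to a finite mean.

**Proposition 4.5** (Heavy tails). *On the 3-spider there is a law $P$ with $a_1>0$ and $T_1\ge1.01\,T_j$ for $j=2,3$, which has a finite moment of some order greater than one and satisfies $\beta(P)=o$.*

*Proof.* See Appendix A.2. □

## 5 CASE STUDY

Consider the multispecies coalescent with three species, one lineage per species, and constant population size [Degnan and Rosenberg, 2009]. Let the species tree have an internal branch of length $t\ge0$ in coalescent units. A gene tree is a point of the 3-spider: its leg is the rooted topology, and its radius is the internal edge length. Let leg 1 carry the species topology.

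Write $E$ for an independent standard exponential variable. If the sister lineages coalesce at time $w<t$, which has density $e^{-w}$, then the gene tree lies in leg 1 with radius $t-w+E$. Otherwise its leg is uniform and its radius is $E$. Therefore

$$T_2(s)=T_3(s)=\tfrac13e^{-t-s},\qquad T_1(s)\ge\{1+3(e^t-1)\}T_2(s),$$

and

$$a_1-a_2-a_3=\int_0^te^{-w}(t-w+1)\,dw-\tfrac13e^{-t}=t-\tfrac13e^{-t}.$$

All moments are finite. Criterion (3), Theorem 4.3(ii), and symmetry at $t=0$ give the following.

**Corollary 5.1.** *The Fréchet mean of the gene tree distribution is the star tree $o$ exactly when $te^t\le1/3$, that is, for $t$ up to about $0.2576$. The recursive mean is the star tree only when $t=0$. For every $t>0$, RFME has the species topology with probability tending to one.*

Counting topologies is also consistent for three species. The corollary shows that a general-purpose mean, defined only through geodesics, can be consistent as well.

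As a second example, place i.i.d. votes for $k$ candidates at radius one. After dilation by $n$, iFME is the candidate and counter of the majority vote algorithm of Boyer and Moore [1991]. Likewise, RFME is the divide-and-conquer variant of Meertens [1989], run on a balanced tree. The classical guarantee for both requires an absolute majority. Theorem 4.3 shows that the balanced variant finds the most probable candidate whenever that candidate is unique. For fixed $k$, the number of votes it needs is polynomial in the inverse margin.

## 6 DISCUSSION

We have shown that the shape of the merge tree decides whether geodesic averaging sticks. iFME and RFME perform the same number of operations of the same kind. The limit of the first is the Fréchet mean, which can be constant on open sets of distributions. The limit of the second maps every open $W_1$-ball onto a ball, and detects a leading leg that falls far short of a majority. On singular spaces, RFME should therefore be read as an estimator of a different location parameter. Since it depends on the order of the data, the i.i.d. assumption matters.

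Two questions remain open. First, the exponent $m(k)$ comes from a compactness argument, and we have no numerical value for it. We also do not know the least moment order sufficient for the plurality rule, although Proposition 4.5 shows that it exceeds one for $k=3$. Second, our results on bounded perturbations require a dominant leg. We do not know whether the recursive mean can be locally constant among laws supported in a fixed ball about $o$, either on a spider or on a larger tree space.

# Supplementary Material

## A ADDITIONAL PROOFS

### A.1 DOMINANCE WITHOUT A MARGIN

*Proof of Theorem 4.4.* By Section 4.1, $\beta(P)$ lies in leg 1. If $T_1\equiv T_j$, it is also fixed by the isometry exchanging legs $1$ and $j$, so it equals $o$.

Otherwise, right-continuity of the tails gives
$$c_0:=\tfrac12\min_{j\ge2}(a_1-a_j)>0.$$
Let $|X|\le R$, and suppose for a contradiction that $\beta(P)=o$. Then $\mathbb EZ_\ell\le0$ for all $\ell$, by (10).

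Write $T_{i,\ell}$ for the tail functions of $S_\ell$, and put $V_\ell(s)=\mathbb P(|S_\ell|>s)$. Below, $C$ denotes constants that depend only on $P$. We show that, for all large $h$, all $j\ge2$ and all $s\ge0$,

$$T_{1,4h}(s)-T_{j,4h}(s)\ge e^{-C2^h}\{V_{4h}(s)-2^{-8^h}\}.\tag{16}$$

A margin therefore appears after a negligible truncation.

*Step 1: propagating the advantage.* Fix $j$. Let $\nu_\ell$ be the restriction of the law of $S_\ell$ to the line $L$ of Lemma 4.1, and let $\check\nu_\ell$ be its reflection. Define
$$D_\ell(x)=(\nu_\ell-\check\nu_\ell)(x,\infty),\qquad x\in\mathbb R.$$
For $x\ge0$, this equals $T_{1,\ell}(x)-T_{j,\ell}(x)$. For $x<0$, it is the left limit of that difference at $|x|$. Hence $D_\ell\ge0$.

By the proof of Lemma 4.1 with $\theta=0$, pairs with a point outside $L$ contribute nonnegatively to $D_{\ell+1}$. Since $\nu*\nu-\check\nu*\check\nu=(\nu-\check\nu)*(\nu+\check\nu)$, it follows that

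$$D_{\ell+1}\ge D_\ell*(\nu_\ell+\check\nu_\ell).\tag{17}$$

Also, $\nu_\ell\ge\nu_0^{*2^\ell}$ as measures. Induction therefore gives
$$D_h(x)\ge(\nu_0^{*2^h}-\check\nu_0^{*2^h})(x,\infty).$$
The normalized measure $\nu_0/\nu_0(\mathbb R)$ has mean at least $2c_0$. By the weak law of large numbers, for large $h$,
$$D_h(x)\ge\tfrac12\nu_0(\mathbb R)^{2^h}\quad\text{whenever }|x|\le c_02^h.$$

From now on, take $S_h,\dots,S_{4h-1}$ independent, with $Z_i=F_1(S_i)$, and let $i$ range over these $3h$ indices. Iterating (17) gives

$$D_{4h}(s)\ge e^{-C2^h}\,\mathbb P\Big(Z_i>0\text{ for all }i,\ \Big|s-\sum_iZ_i\Big|\le c_02^h\Big).\tag{18}$$

*Step 2: the law of $Z_i$ has no long gaps.* Pass from one sample of size $2^i$ to an independent one by replacing observations one at a time. Every intermediate sample has the same law, and each replacement changes $Z_i$ by at most $2R$. If the first value exceeds $x$ and the last does not, one of the first $2^i$ values lies in $(x,x+2R]$. Thus

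$$\mathbb P(Z_i>x)\,\mathbb P(Z_i\le x)\le2^i\,\mathbb P(x<Z_i\le x+2R).$$

Pairs with both points in the open leg 1 show that $A_{\ell+1}\ge2qA_\ell$, with $q$ as in (12). Consequently,
$$2^iR\,\mathbb P(Z_i<0)\ge\mathbb E(Z_i)_-\ge A_i\ge(2q)^ia_1.$$
Combining the two displays, we obtain for $x\ge0$

$$\mathbb P(Z_i>x)\le e^{Ch}\,\mathbb P(x<Z_i\le x+2R).\tag{19}$$

*Step 3: proof of (16).* The tree for $S_{4h}$ contains $8^h$ independent subtrees of height $h$. Since $\beta(P)=o$, for large $h$ the root of each has radius at most $c_02^{h-1}$ with probability at least $1/2$. Except with probability $2^{-8^h}$, at least one of them does.

Apply $|x\oplus y|\le|x|+|y|$ along the path from such a subtree to the root. A union bound gives

$$V_{4h}(s)\le2^{-8^h}+8^h\,\mathbb P\Big(\sum_i|S_i|\ge u\Big),\qquad u=(s-c_02^{h-1})_+.\tag{20}$$

On the event in (20), there are integers $0\le n_i\le2^i$ such that
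$$u-3hR\le R\sum_in_i\le u$$
and, for each $i$, either $n_i=0$ or $|S_i|>n_iR$. To find them, take each $n_i$ maximal subject to the latter condition, and then reduce the sum one unit at a time if necessary.

There are at most $e^{Ch^2}$ such tuples. By dominance, (12) and (19), the event associated with a given tuple has probability at most

$$\prod_i\frac kq\,\mathbb P(Z_i>n_iR)\le e^{Ch^2}\,\mathbb P\big(n_iR<Z_i\le(n_i+2)R\text{ for all }i\big).$$

On the event on the right, all $Z_i$ are positive and, for large $h$,
$$\Big|s-\sum_iZ_i\Big|\le c_02^{h-1}+6hR\le c_02^h.$$
Hence (18) and (20) imply (16).

*Step 4: truncation.* Put $\zeta=2^{1-8^h}$, and truncate the radius of $S_{4h}$ at
$$R'=\inf\{s\ge0:V_{4h}(s)\le\zeta\}\le16^hR.$$
Let $P'$ be the resulting law. Then
$$W_1(P',\operatorname{law}S_{4h})\le16^hR\zeta.$$

By (16), $P'$ satisfies the hypothesis of Theorem 4.3 with $\varepsilon=\frac12e^{-C2^h}$. Its value of $a_1$ is at least $(2q)^{4h}a_1-16^hR\zeta\ge e^{-Ch}$. Theorem 4.3(i) gives $|\beta(P')|\ge e^{-C2^h}$.

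On the other hand, $\beta$ commutes with dilations, so $\beta(\operatorname{law}S_{4h})=o$. Hence $|\beta(P')|\le16^hR\,2^{1-8^h}$. The two bounds are incompatible for large $h$. □

### A.2 A HEAVY-TAILED EXAMPLE

*Proof of Proposition 4.5.* Put $\varepsilon=1/200$. Let $\Lambda_r$ place masses $(1+2\varepsilon)/3$, $(1-\varepsilon)/3$ and $(1-\varepsilon)/3$ at radius $r$ on legs $1$, $2$ and $3$.

*Step 1: rare outliers pull the mean inward.* Let $b$ lie in leg 1 with $|b|=x\le u$, and let $\eta=2^{-\ell-3}$. We claim that $Q_0=(1-\eta)\delta_b+\eta\Lambda_{u/\eta}$ satisfies

$$|\beta(Q_0)|\le0.98\,x+\varepsilon u.\tag{21}$$

One layer of midpoints replaces $a_i$ by $a_i-\sum_{j\ne i}\int T_iT_j$, because radii on different legs each lose the smaller of the two. It therefore decreases $a_1-a_2$ by $\int(T_1-T_2)T_3$. Under $Q_0$, leg 1 is dominant, so every such decrease is nonnegative. The difference $a_1-a_2$ starts at a value of at most $x+\varepsilon u$ and converges to $|\beta(Q_0)|$.

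Among $2^\ell$ observations, there is no outlier with probability at least $7/8$. The tails of $Y_\ell$ thus satisfy $T_1-T_2\ge3/4$ on $[0,x)$. With probability at least $\frac18\cdot\frac78\cdot\frac14=\frac7{256}$, there is exactly one outlier and it lies in leg 3. In that case $Y_\ell$ lies in leg 3 with radius at least $8u-x\ge x$. The decrease at this layer is at least $21x/1024\ge x/50$, which proves (21).

*Step 2: iteration over scales.* Set $u_j=0.99^j$ and $\eta_j=2^{-24j}$. Define $P^{(0)}=\delta_o$ and
$$P^{(j+1)}=(1-\eta_{j+1})P^{(j)}+\eta_{j+1}\Lambda_{u_{j+1}/\eta_{j+1}}.$$
Leg 1 is dominant for each of these laws. We show by induction that $|\beta(P^{(j)})|\le u_{j+1}$, which is clear for $j=0$.

For $P^{(j)}$ we have
$$\sigma^2\le4\,\mathbb E|X|^2\le4\sum_{i=1}^{j}u_i^2/\eta_i\le8u_j^2/\eta_j.$$
Apply (6) with $2^\ell=1/\eta_{j+1}$. Its right side is at most
$$4\sigma\sqrt{\eta_{j+1}}\le12\cdot2^{-12}u_j\le0.005\,u_{j+1}.$$
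Together with (21), this gives
$$|\beta(P^{(j+1)})|\le(0.98+0.005+0.005)\,u_{j+1}=u_{j+2}.$$

Since $\sum u_j$ and $\sum\eta_j$ are finite, $P^{(j)}$ converges in $W_1$ to a law $P$. By continuity, $\beta(P)=o$. The law $P$ is a mixture of $\delta_o$ and the $\Lambda_{u_j/\eta_j}$, where the latter have weights in $(0,\eta_j]$. Hence $a_1>0$ and $T_1\ge1.01\,T_i$ for $i=2,3$. Finally,
$$\mathbb E|X|^{1+\delta}\le\sum_ju_j^{1+\delta}\eta_j^{-\delta},$$
which is finite for small $\delta>0$. □
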